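# Acceleration versus Stability under Gradient Perturbations of Unknown Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex function $F=f+g$ from perturbed gradients of $f$, assuming that $\nabla f$ is Lipschitz and that a minimizer exists. We construct one algorithm which is given neither the Lipschitz constant nor the decay of the errors, and which uses the proximal operator of $g$ restricted to balls. Its iterates converge in norm whenever the errors are $O(1/\log n)$. If they are $O(n^{-b})$ with $0<b\le2$, the objective gap after $n$ gradient calls is $o(n^{-\beta})$ for all $\beta<b$, and $o(n^{-b})$ when $b$ is rational. An almost sure version holds for random errors. We also prove two limits for all algorithms. A bound $O(n^{-\beta})$ which is uniform over problems and over bounded initial errors excludes convergence of the iterates under some errors of size $n^{-b}$, for each $b<\beta$. Convergence together with the exact rate can be obtained simultaneously for a Borel set of exponents in $(0,2]$ if and only if this set is countable.

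## 1 Introduction

The Forward-Backward algorithm (FB) and its acceleration FISTA (Beck and Teboulle, 2009) minimize a convex function $F=f+g$, with $f$ smooth, at the rates $n^{-1}$ and $n^{-2}$. When the $n$-th gradient carries an error $\eta_n$, the faster method needs the stronger assumption. The iterates of FB converge if $\sum_n\|\eta_n\|<\infty$ (Combettes and Wajs, 2005), whereas the analysis of FISTA requires $\sum_n n\|\eta_n\|<\infty$ (Schmidt et al., 2011).

Aujol and Dossal (2015) and Aujol, Dossal, Fort and Moulines (2019) interpolate between the two methods with an inertial parameter $t_n\asymp n^d$, $0<d\le 1$. If $\sum_n n^d\|\eta_n\|<\infty$, the iterates converge and a weighted average has objective gap $o(n^{-1-d})$. The second paper extends this to Monte Carlo errors. Salzo (2025) proves weak convergence in Hilbert spaces for general parameters, including the critical ones. In all these results the inertia has to be matched to the decay of the errors. This decay is often unknown, since it may depend on the mixing of a Markov chain or on the regularity of an integrand.

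This paper asks whether the choice between acceleration and stability is forced. Can one algorithm be as fast as FISTA when the errors are small, have convergent iterates when they are large, and reach the best exponent in between?

The main contribution is a positive answer, together with the limits of such an answer. We assume that $\nabla f$ is Lipschitz and that $F$ has a minimizer, and we count gradient calls.

1. **Asymptotically, no choice is needed** (Theorem 1 and Corollary 2). One algorithm has norm-convergent iterates under all errors $O(1/\log n)$. Under errors $O(n^{-b})$, $0<b\le2$, it attains the optimal exponent $b$, and the rate $o(n^{-b})$ if $b$ is rational. With variance $O(n^{-2\mathsf a})$, $\mathsf a\ge0$, and bias $O(n^{-\mathsf b})$, $\mathsf b>0$, it almost surely converges and attains the exponent $\min(2,\mathsf a+1/2,\mathsf b)$. The domain may be unbounded and the dimension infinite.

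2. **For uniform bounds, every algorithm must choose** (Theorem 5). Suppose that the gap is $O(n^{-\beta})$ after any fixed number of bounded errors, uniformly over normalized problems. Then, for each $b<\beta$, the iterates diverge under some errors bounded by $n^{-b}$. The threshold $b=\beta$ is attained for $\beta\le 2$.

3. **Exact adaptation is possible only for countably many exponents** (Theorem 6). On an uncountable Borel set of exponents, no algorithm with convergent iterates stays within a prescribed factor $n^{o(1)}$ of the optimal rate.

The algorithm needs the proximal operator of $g$ restricted to a ball, and its constants are large. Its purpose is to settle what is achievable, and we make no claim of practical efficiency.

The closest earlier results on this trade-off concern function values. Devolder et al. (2014) show, in their inexact oracle model, that worst-case bounds faster than $1/n$ must accumulate errors. On a bounded domain, accelerated methods can tolerate bias (d'Aspremont, 2008) and adapt to an unknown variance (Kavis et al., 2019; Rodomanov et al., 2024). See Vasin et al. (2026) for recent adaptive methods under deterministic errors. We know of no earlier result combining adaptation to the decay of the errors with convergence of the iterates.

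Several ingredients are borrowed. Our inner solver is the universal fast gradient method of Rodomanov et al. (2024). Tikhonov regularization is classical, and the tests at several scales are in the spirit of Lepskii (1991). Hinder and Jiang (2026) use shrinking balls to obtain an $o(n^{-1/2})$ rate in stochastic optimization. Discarding refuted hypotheses from a countable list goes back to Gold (1967), and countable sets play a related role in Cover (1973). Proposition 7 is an analogue of the veto of Bakushinskii (1984) in inverse problems.

Section 2 gives the assumptions and the algorithm. Section 3 states its rates, and Section 4 the limits valid for all algorithms. Monte Carlo gradients are discussed in Section 5. The proofs are in Appendix A.

## 2 Assumptions and Algorithm

Let $\mathcal H$ be a real separable Hilbert space. We consider

$$\textbf{(P)}\qquad \min_{\theta\in\mathcal H}F(\theta),\qquad F=f+g .$$

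**H1.** *The function $g:\mathcal H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, with domain $\Theta$. The function $f:\mathcal H\to\mathbb R$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz for some $L\ge1$.*

**H2.** *The set $\mathcal L$ of minimizers of $F$ is not empty.*

A point $\theta_0\in\Theta$ is given. We write $\theta_\star$ for its projection onto $\mathcal L$, and $\overline F=F-\min F$.

An *algorithm* knows $g$ and $\theta_0$. At call $n\ge1$ it chooses a point $\vartheta_n$, receives

$$G_n=\nabla f(\vartheta_n)+\eta_n,$$

and proposes an iterate $\theta_n$. Its decisions are measurable functions of the answers already received and of an independent random seed. We fix a filtration such that the seed is $\mathcal F_0$-measurable and $G_n$ is $\mathcal F_n$-measurable.

A *gauge* is a positive sequence $s=(s_n)$ tending to zero, such that $\inf_n n^2s_n>0$ and such that $s_m/s_n$ is bounded above and away from zero for $n\le m\le2n$. Examples are $1/\log(n+1)$ and $n^{-b}\log^\nu(n+1)$, with $0<b\le2$ and $\nu\ge0$.

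**H3($s$).** *We have $\eta_n=\epsilon_n+\xi_n$, where $(\epsilon_n)$ is a sequence of square-integrable martingale increments, $(\xi_n)$ is adapted, and*

$$\sum_n\frac{\mathbb E\|\epsilon_n\|^2}{n^2s_n^2}<\infty,\qquad \sup_n\frac1{ns_n}\sum_{k=n}^{2n}\|\xi_k\|<\infty\quad\text{a.s.}$$

Deterministic or adversarial errors correspond to $\epsilon_n=0$. The following normalization is used only in statements about uniform bounds.

**H4.** *$L=1$, and the diameter of $\Theta$ is at most $1$.*

For $\gamma>0$, let $\mathrm{Prox}_{\gamma,h}(x)$ be the minimizer of $h+\|\cdot-x\|^2/(2\gamma)$. Let $\iota_{B(p,r)}$ be the convex indicator of the closed ball with center $p$ and radius $r$. The inner solver approximately minimizes $F+\frac\lambda2\|\cdot-p\|^2$ on this ball, with $2T$ calls.

**Algorithm 1: the solver $\mathcal U(p,r,\lambda,T)$.**

*Input:* $p\in\Theta$, $r>0$, $\lambda>0$ and an integer $T\ge1$.

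*Initialisation:* $h=g+\frac\lambda2\|\cdot-p\|^2+\iota_{B(p,r)}$, $x_0=v_0=p$ and $\Lambda_0=1$.

*For* $t=1,\dots,T$, with $\tau_t=2/(t+1)$, set

$$\begin{aligned}
y_t&=(1-\tau_t)x_{t-1}+\tau_tv_{t-1}, &&Y_t=\text{the answer at }y_t,\\
v_t&=\mathrm{Prox}_{t/\Lambda_{t-1},\,h}\big(v_{t-1}-tY_t/\Lambda_{t-1}\big), &&w_t=v_t-v_{t-1},\\
x_t&=y_t+\tau_tw_t, &&X_t=\text{the answer at }x_t,\\
\Lambda_t&=\Lambda_{t-1}+\frac{\big[t\langle X_t-Y_t,w_t\rangle-\Lambda_{t-1}\|w_t\|^2/2\big]_+}{4r^2+\|w_t\|^2/2}.
\end{aligned}$$

*Return* $x_T$.

The points $x_t,y_t,v_t$ all belong to $\Theta\cap B(p,r)$. By Lagrange duality, computing $v_t$ is a search for one scalar multiplier, in which each trial is an evaluation of the proximal operator of $g$.

The main algorithm works in stages. At each stage it computes a heavily regularized *pilot* point, which converges but may do so slowly. It then minimizes $F$ on a ball around the pilot. The radius must tend to zero for the iterates to converge, and must remain large enough to preserve the rate.

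The radius is set by *detectors*. A detector is a pair $(\ell,i)$ with $1\le\ell\le i$, and $i$ is its *level*. It trusts the $\ell$-th gauge of a list, and raises an alarm when it sees a significant decrease of $F$ at distance about $2^{-i}$ from the pilot. A correct alarm implies that the pilot will later move by a comparable distance. If the pilot does not move, the detector is retired.

**Algorithm 2.**

*Input:* a gauge $\bar s$, a list of gauges $s^{(1)},s^{(2)},\dots$, and $j_0\in\mathbb N\cup\{\infty\}$.

*Initialisation:* set $\mu_j=(\bar s_{2^j})^{1/4}$ and $\sigma_{\ell,j}=s^{(\ell)}_{2^j}$. All detectors are active.

*For* $j=3,4,\dots$:

1. *Pilot.* Set $p_j=\mathcal U(\theta_0,1/\mu_j,\mu_j,2^{j-3})$.

2. *Retirement.* If $j\ge j_0$, permanently retire each detector $(\ell,i)$ which raised an alarm at a stage $m<j$ such that
$$\sqrt{\mu_j}\le(3/4)^i\sigma_{\ell,m}\qquad\text{and}\qquad\|p_j-p_m\|\le2^{-i}/8. \tag{1}$$

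3. *Tests.* Each active detector $(\ell,i)$ with $i\le j/3$ computes
$$x=\mathcal U\big(p_j,\;2^{-i},\;3^i\sigma_{\ell,j},\;\lfloor2^{j-3}/i^3\rfloor\big).$$
It raises an alarm if $\|x-p_j\|>2^{-i}/2$.

4. *Output.* Let $i_j$ be the largest integer in $[0,j/3]$ such that no detector of level at most $i_j$ raised an alarm at this stage. Set
$$z_j=\mathcal U(p_j,2^{-i_j},4^{-j},2^{j-3}).$$

*Return* $\theta_n=z_j$ for $2^{j+1}\le n<2^{j+2}$, and $\theta_n=\theta_0$ for $n<16$.

The tests are well defined, since $i^3\le2^{3i-3}\le2^{j-3}$. Stage $j$ needs at most $2^{j-1}+2^{j-2}\sum_i i^{-2}<2^j$ calls. Its runs of $\mathcal U$ are placed in disjoint, predetermined intervals of $\{2^j,\dots,2^{j+1}-1\}$. The unused calls are made at $\theta_0$ and ignored.

## 3 Perturbations of unknown decay: rates of convergence

The following theorem is proved in Section A.2.

**Theorem 1.** *Assume H1, H2 and H3($\bar s$). Let $(\theta_n)$ be given by Algorithm 2 with $j_0<\infty$. Then, almost surely:*

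*(i) $\|\theta_n-\theta_\star\|\to0$;*

*(ii) $\overline F(\theta_n)=o(s^{(\ell)}_n)$ for every $\ell$ such that H3($s^{(\ell)}$) holds.*

Stability is thus governed by $\bar s$, and the speed by the gauges of the list that the errors happen to satisfy. The two can be chosen independently.

By the *default inputs* we mean $j_0<\infty$, $\bar s_n=1/\log(n+1)$, and a list containing $n^{-b}\log^\nu(n+1)$ for all rational $b\in(0,2]$ and all rational $\nu\ge0$.

**Corollary 2** (of Theorem 1)**.** *Assume H1 and H2, and use the default inputs. In each of the following cases, $\|\theta_n-\theta_\star\|\to0$ and the stated rates hold, almost surely.*

*(i) $\|\eta_n\|=O(1/\log n)$ a.s.*

*(ii) $\sum_{k=n}^{2n}\|\eta_k\|=O(n^{1-b})$ a.s., with $b\in(0,2]$. Then $\overline F(\theta_n)=o(n^{-\beta})$ for all $\beta<b$, and also for $\beta=b$ if $b$ is rational.*

*(iii) $\eta_n=\epsilon_n+\xi_n$, with martingale increments $\epsilon_n$ and adapted $\xi_n$ such that*
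$$\mathbb E\|\epsilon_n\|^2\le Cn^{-2\mathsf a},\qquad\mathbb E\|\xi_n\|\le Cn^{-\mathsf b},\qquad \mathsf a\ge0,\ \mathsf b>0 .$$
*Then $\overline F(\theta_n)=o(n^{-\beta})$ for all $\beta\le2$ such that $\beta<\min(\mathsf a+1/2,\mathsf b)$.*

*Proof.* In case (i), H3($\bar s$) holds with $\epsilon_n=0$. In the other cases it suffices to treat rational $\beta>0$ and to check H3($n^{-\beta}$), which implies H3($\bar s$). This is immediate in (ii). In (iii), it follows from the convergence of $\sum_n n^{2\beta-2}\mathbb E\|\epsilon_n\|^2$ and of $\sum_n n^{\beta-1}\mathbb E\|\xi_n\|$. □

Case (ii) contains the condition $\sum_n n^d\|\eta_n\|<\infty$, with $b=1+d$. It also gives the rate $o(n^{-2})$ under errors $O(n^{-2})$, for which $\sum_n n\|\eta_n\|$ may diverge.

Theorem 5 of Aujol et al. (2019) assumes $1+d<\min(\mathsf a+1/2,\mathsf b)$. Case (iii) gives its rate $o(n^{-1-d})$ for all admissible $d$ at once. It also gives convergence of the iterates without a bounded domain.

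The constants in Theorem 1 depend on the problem and on the errors. If one has a guess of the error level, the algorithm can in addition satisfy a non-asymptotic bound whenever the guess is right at every call. Set

$$K=2^{21}\max_{i\ge1}i^6(2/3)^i .$$

**Proposition 3.** *Let $\beta\in(0,2]$ and $s_n^{(1)}=Kn^{-\beta}$, and suppose that $n^{-\beta}=O(\bar s_n)$. There is a finite $j_0$, depending only on $\beta$ and $\bar s$, with the following property. Under H1, H2 and H4, if $\|\eta_n\|\le n^{-\beta}$ for all $n$, then*
$$\overline F(\theta_n)\le112\,K\,n^{-\beta}\qquad\text{for all } n\ge16.$$

The proof is in Section A.3. When the guess is wrong, Theorem 1 still applies to the same algorithm.

## 4 Limits valid for all algorithms

For $b>0$, consider two classes of perturbations:

- $\mathcal D(b)$: $\|\eta_n\|\le n^{-b}$ for all $n$;
- $\mathcal M(b)$: $\mathbb E[\eta_n|\mathcal F_{n-1}]=0$ and $\mathbb E[\|\eta_n\|^2|\mathcal F_{n-1}]\le n^{1-2b}$ for all $n$.

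The second class corresponds to $\mathsf a+1/2=b$. We call *scalar problem* an instance of (P) with $\mathcal H=\mathbb R$, $g=\iota_{[0,1]}$ and $L=1$. All the negative results below hold for scalar problems and allow randomized algorithms.

First, the rates of Corollary 2 cannot be improved by knowing the class of the errors, nor by giving up convergence of the iterates. More precisely, the rate $o(n^{-b})$ is optimal for $\mathcal D(b)$, and the exponent $b$ is optimal for $\mathcal M(b)$.

**Theorem 4.** *Let $b>0$, and let $(\rho_n)$ be positive with $\rho_n=o(n^{-b})$. For every algorithm, there are a scalar problem and a perturbation in $\mathcal D(b)$ such that*
$$\mathbb P\Big(\limsup_n\overline F(\theta_n)/\rho_n=\infty\Big)\ge1/3 .$$
*If $b\ge1/2$, the same holds with $\mathcal M(b)$.*

We now turn to uniform bounds. An algorithm has *uniform rate $\beta$* if, for each integer $M\ge0$, there is a constant $C_M$ such that

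$$\mathbb E\,\overline F(\theta_n)\le C_M\,n^{-\beta}\qquad\text{for all } n\ge C_M. \tag{2}$$

This is required for all problems satisfying H1, H2 and H4, and for all perturbations with $\|\eta_n\|\le1$ for $n\le M$ and $\eta_n=0$ for $n>M$. Lyapunov inequalities typically give such bounds. For instance, Theorem 1(ii) of Aujol et al. (2019) shows that FISTA has uniform rate $2$.

**Theorem 5.** *Let $\beta\in(0,2]$.*

*(i) Consider an algorithm with uniform rate $\beta$ on scalar problems, and let $0<b<\beta$. There are a scalar problem and a perturbation in $\mathcal D(b)$ for which $(\theta_n)$ diverges with probability at least $2/3$. If $b\ge1/2$, the same holds with $\mathcal M(b)$.*

*(ii) There is an algorithm with uniform rate $\beta$ such that, under H1, H2 and H4, $\|\theta_n-\theta_\star\|\to0$ a.s. for every perturbation in $\mathcal D(\beta)$, or in $\mathcal M(b)$ with $b>\beta$.*

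In particular, no algorithm with a uniform rate $\beta>1$ converges under all summable errors, as FB does. For $d<1$ as well, the exponent $1+d$ is the best uniform rate compatible with convergence under $\sum_n n^d\|\eta_n\|<\infty$. The dependence of the constants on the instance in Theorem 1 is therefore unavoidable.

The restriction to a countable list is also unavoidable.

**Theorem 6.** *Let $B\subset(0,2]$ be a non-empty Borel set. Let $(\omega_n)$ be nondecreasing, with $\omega_n\ge1$ and $\log\omega_n=o(\log n)$. The following statements are equivalent.*

*(i) $B$ is countable.*

*(ii) Some algorithm has norm-convergent iterates and $\overline F(\theta_n)=o(n^{-b})$ a.s., for all problems satisfying H1 and H2, all $b\in B$, and all perturbations with $\|\eta_n\|=O(n^{-b})$.*

*(iii) Some algorithm has convergent iterates and $\overline F(\theta_n)=O(\omega_nn^{-b})$ a.s., for all scalar problems, all $b\in B$, and all perturbations with $|\eta_n|\le n^{-b}/\omega_n$.*

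*If $B\subset[1/2,2]$, they are also equivalent to:*

*(iv) Some algorithm has convergent iterates and $\overline F(\theta_n)=O(n^{-b}\log n)$ a.s., for all scalar problems, all $b\in B$, and all perturbations in $\mathcal M(b)$.*

Take $B=(1,2]$ and $\omega_n=\log^2(n+2)$. Then no single algorithm gives both convergence and the rate $n^{-1-d}$ under $\sum_n n^d\|\eta_n\|<\infty$ for all real $d\in(0,1]$. By Corollary 2, one algorithm does so for all rational $d$.

Finally, some prior bound such as $\bar s$ is needed.

**Proposition 7.** *No algorithm has iterates converging a.s. to a minimizer for all scalar problems and all deterministic errors $\eta_n\to0$.*

These four results are proved in Sections A.4 to A.6.

## 5 Application to Monte Carlo approximations

Suppose that $\nabla f(\theta)=\int H(\theta,x)\,\mathrm d\pi_\theta(x)$, and that $G_n$ is computed from $m_n=\lceil n^{\mathsf c}\rceil$ draws. The budget after $n$ calls is $N\asymp n^{\mathsf c+1}$. We assume H1 and H2 and use the default inputs. The moment bounds below are assumed to hold along the run. In the three cases, the iterates converge in norm almost surely.

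**Case of independent samples.** Assume that $G_n$ is conditionally unbiased, with $\mathbb E\|\eta_n\|^2\le C/m_n$. For rational $\mathsf c\in[0,3]$ and $\nu>1/2$, H3 holds with the gauge $n^{-(\mathsf c+1)/2}\log^\nu(n+1)$. The gap is therefore $o(N^{-1/2}\log^\nu N)$ almost surely. The algorithm does not have to be retuned when the batch schedule changes.

**Case of Markov chain samples.** Assume that, for an unknown $\kappa\in(0,1]$,
$$\mathbb E\|\eta_n\|^2\le Cm_n^{-\kappa},\qquad\mathbb E\big\|\mathbb E[\eta_n|\mathcal F_{n-1}]\big\|\le Cm_n^{-\kappa}.$$
The value $\kappa=1$ corresponds to geometrically ergodic samplers (see Atchadé et al., 2017, Proposition 5), and smaller values allow slower mixing. With $\mathsf c=3$, Corollary 2(iii) gives a gap $o(N^{-\alpha})$ for all $\alpha<\min(3\kappa+1,6\kappa)/8$. The condition of Aujol et al. (2019) requires $d<(3\kappa-1)/2$. It involves $\kappa$, and it cannot be met when $\kappa\le1/3$.

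**Case of variance reduction.** Assume that $G_n$ is conditionally unbiased, with $\mathbb E\|\eta_n\|^2\le Cm_n^{-\kappa}$ for an unknown $\kappa\in[1,7/6]$. Control functionals give $\kappa=7/6$ under regularity conditions (Oates et al., 2017). With $\mathsf c=18/7$, the gap is $o(N^{-\alpha})$ for all $\alpha<(7+18\kappa)/50$. The same algorithm and batch schedule thus reach the exponent $14/25$ of Aujol et al. (2019) when $\kappa=7/6$, and the exponent $1/2$ when $\kappa=1$.

## A Detailed proofs

### A.1 Intermediate results

We assume H1 and H2 in Sections A.1 to A.3. For a run of $\mathcal U(p,r,\lambda,T)$, we write $\Phi=f+h$ and denote its unique minimizer by $u$.

The first lemma is a pathwise version, allowing bias, of the analysis of Rodomanov et al. (2024).

**Lemma 8.** *Consider a run which uses the calls $n\in S$, and any decomposition $\eta_n=\epsilon_n+\xi_n$. There are $\mathcal F_{n-1}$-measurable vectors $\psi_n$, with $\|\psi_n\|\le1$, such that*
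$$\Phi(x_T)-\Phi(u)\le\frac{128Lr^2}{T^2}+\frac{24r}{T}\big(\Xi+V+|Q|\big),$$
*where*
$$\Xi=\sum_{n\in S}\|\xi_n\|,\qquad V^2=\sum_{n\in S}\|\epsilon_n\|^2,\qquad Q=\sum_{n\in S}\langle\epsilon_n,\psi_n\rangle .$$

*Proof.* Set $D=2r$, $A_t=t(t+1)/2$ and $\Gamma_t=t\langle X_t-Y_t,w_t\rangle$. Let $e_t$ and $e'_t$ be the errors in $Y_t$ and $X_t$.

We have $A_ty_t=A_{t-1}x_{t-1}+tv_{t-1}$ and $A_t(x_t-y_t)=tw_t$. The gradient inequalities for $f$ at $x_t$ and at $y_t$ therefore give
$$A_tf(x_t)\le A_{t-1}f(x_{t-1})+tf(u)+t\langle\nabla f(y_t),v_{t-1}-u\rangle+t\langle\nabla f(x_t),w_t\rangle .$$
The last two terms add up to $t\langle Y_t,v_t-u\rangle+\Gamma_t-E_t$, where
$$E_t=t\langle e_t,v_{t-1}-u\rangle+t\langle e'_t,w_t\rangle .$$
By convexity, $A_th(x_t)\le A_{t-1}h(x_{t-1})+th(v_t)$. With $d_t=\|v_t-u\|\le D$, the definition of $v_t$ gives
$$t\big(\langle Y_t,v_t-u\rangle+h(v_t)-h(u)\big)\le\tfrac12\Lambda_{t-1}\big(d_{t-1}^2-d_t^2-\|w_t\|^2\big).$$
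Adding these inequalities and summing over $t$, we obtain
$$A_T\big(\Phi(x_T)-\Phi(u)\big)\le\sum_t\tfrac12\Lambda_{t-1}(d_{t-1}^2-d_t^2)+\sum_t\big(\Gamma_t-\tfrac12\Lambda_{t-1}\|w_t\|^2\big)-\sum_tE_t .$$

Since $(\Lambda_t)$ is nondecreasing, the first sum is at most $D^2\Lambda_T/2$. By the update of $\Lambda_t$ and $\|w_t\|\le D$, the second is at most $3D^2\Lambda_T/2$. Take $\psi_n=t(v_{t-1}-u)/(TD)$ for the call at $y_t$, and $\psi_n=tw_t/(TD)$ for the call at $x_t$. Each of these vectors is determined before the corresponding call. Hence
$$A_T\big(\Phi(x_T)-\Phi(u)\big)\le2D^2\Lambda_T+TD(\Xi+|Q|). \tag{3}$$

It remains to bound $\Lambda_T$. The update implies
$$D^2(\Lambda_t-\Lambda_{t-1})=\big[\Gamma_t-\tfrac12\Lambda_t\|w_t\|^2\big]_+ .$$
Let $\alpha_t$ and $\zeta_t$ be the sums of $\|\epsilon_n\|$ and of $\|\xi_n\|$, respectively, over the two calls of iteration $t$. By H1 and $t\tau_t\le2$,
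$$\Gamma_t\le2L\|w_t\|^2+T(\alpha_t+\zeta_t)\|w_t\| .$$
Set $\bar\Lambda=8L+\sqrt2\,TV/D\ge\Lambda_0$. Whenever $\Lambda_t>\bar\Lambda$,
$$D^2(\Lambda_t-\Lambda_{t-1})\le TD\zeta_t+\max_{x\ge0}\big(T\alpha_tx-\bar\Lambda x^2/4\big)=TD\zeta_t+T^2\alpha_t^2/\bar\Lambda .$$
We sum over these indices and use $\sum_t\alpha_t^2\le2V^2$. This gives $\Lambda_T\le8L+T(\Xi+2\sqrt2\,V)/D$. Inserting this bound in (3), with $A_T\ge T^2/2$, proves the lemma. □

By convention, the pilot run and the output run have level $1$ in the next inequality. Let $\delta_j$ be the smallest number, at least $4^{-j}$, such that every run of stage $j$, with level $i$ and radius $r$, satisfies

$$\Phi(x_T)-\Phi(u)\le2^{15}\,i^6\max(r,r^2)\,\delta_j . \tag{4}$$

The perturbations enter the rest of the analysis only through $\delta_j$.

**Lemma 9.** *Under H3($s$), almost surely,*
$$\delta_j\le L4^{-j}+2^{-j}\sum_{2^j\le n<2^{j+1}}\|\xi_n\|+R_j,\qquad R_j=o(s_{2^j}),$$
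*and $R_j=0$ if all the $\epsilon_n$ vanish. In particular, $\sup_j\delta_j/s_{2^j}<\infty$ a.s.*

*Proof.* Set $R_j=2^{-j}\big(2\sum(V^2+Q^2)\big)^{1/2}$, where the sum is over the runs of stage $j$. A run of level $i$ has $T\ge2^{j-4}/i^3$, so the inequality follows from Lemma 8.

The runs occupy disjoint predetermined intervals, and whether a run takes place is decided before it starts. By orthogonality of martingale increments,
$$\mathbb ER_j^2\le4\cdot4^{-j}\sum_{2^j\le n<2^{j+1}}\mathbb E\|\epsilon_n\|^2 .$$
Thus $\sum_j\mathbb E(R_j/s_{2^j})^2<\infty$, and $R_j=o(s_{2^j})$ almost surely. The last claim follows from H3($s$) and $\inf_n n^2s_n>0$. □

**Lemma 10.** *Under H3($\bar s$), almost surely, $\overline F(p_j)=O(\mu_j)$ and $\|p_j-\theta_\star\|\to0$.*

*Proof.* As soon as $1/\mu_j\ge\max(1,\|\theta_\star-\theta_0\|)$, inequality (4) gives
$$\overline F(p_j)+\frac{\mu_j}2\|p_j-\theta_0\|^2\le\frac{\mu_j}2\|\theta_\star-\theta_0\|^2+2^{15}\mu_j^{-2}\delta_j . \tag{5}$$
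By Lemma 9, $\delta_j=O(\mu_j^4)$. Hence $\overline F(p_j)=O(\mu_j)$, and $\limsup_j\|p_j-\theta_0\|\le\|\theta_\star-\theta_0\|$.

By weak lower semicontinuity, every weak cluster point of $(p_j)$ is a minimizer at distance at most $\|\theta_\star-\theta_0\|$ from $\theta_0$. It therefore equals $\theta_\star$. Weak convergence and the bound on the norms imply norm convergence. □

We call a test of level $i$ *accurate* if its result $x$ satisfies $\|x-u\|\le2^{-i}/4$. The function $\Phi$ is $\lambda$-strongly convex, with $\lambda=3^i\sigma_{\ell,j}$. By (4), the test of $(\ell,i)$ at stage $j$ is therefore accurate whenever

$$2^{20}\,i^6(2/3)^i\,\delta_j\le\sigma_{\ell,j}. \tag{6}$$

The next lemma shows that an accurate test can cause a retirement only if the pilot is poor.

**Lemma 11.** *If a detector is retired at stage $j$ because of an alarm raised by an accurate test, then $\overline F(p_j)>\frac3{128}\sqrt{\mu_j}$.*

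*Proof.* Let $(\ell,i)$ be the detector and $m$ the stage of the alarm. Set $r=2^{-i}$ and $\lambda=3^i\sigma_{\ell,m}$. The alarm and the accuracy give $\|u-p_m\|>r/4$. By (1), $p_j$ is within $r/8$ of $p_m$. The inequality $\Phi(u)\le\Phi(p_j)$ then gives
$$\frac{\lambda r^2}{32}<\overline F(p_j)+\frac{\lambda r^2}{128}.$$
By (1) again, $\lambda r^2\ge\sqrt{\mu_j}$. □

Conversely, accurate tests which raise no alarm certify that the output ball contains a good point.

**Lemma 12.** *Let $\ell\le m\le i_j$. Suppose that at stage $j$ the detectors $(\ell,i)$, $m\le i\le i_j$, are active and that their tests are accurate. Then*
$$\overline F(z_j)\le\sigma_{\ell,j}\Big(\tfrac12\,3^m\|p_j-\theta_\star\|^2+6\,(3/4)^m\Big)+2^{16-i_j}\delta_j .$$

*Proof.* Let $u_i$ be the minimizer associated with the test of $(\ell,i)$. There is no alarm at the levels $m\le i\le i_j$, so $\|u_i-p_j\|\le\frac34\,2^{-i}$. The ball constraint is inactive, and by convexity $u_i$ minimizes $F+\frac12 3^i\sigma_{\ell,j}\|\cdot-p_j\|^2$ on the whole space.

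Comparing $u_m$ with $\theta_\star$, and $u_{i+1}$ with $u_i$ for $m\le i<i_j$, we get
$$\overline F(u_m)\le\tfrac12\,3^m\sigma_{\ell,j}\|p_j-\theta_\star\|^2,\qquad F(u_{i+1})\le F(u_i)+\tfrac32(3/4)^i\sigma_{\ell,j}.$$
Summing bounds $\overline F(u_{i_j})$ by the first term of the statement.

The point $u_{i_j}$ belongs to the output ball, whose radius is $r=2^{-i_j}\le1$. By (4) and $4^{-j}\le\delta_j$, every $v$ in this ball satisfies
$$F(z_j)\le F(v)+\tfrac12 4^{-j}r^2+2^{15}r\delta_j\le F(v)+2^{16}r\delta_j . \tag{7}$$
We conclude by taking $v=u_{i_j}$. □

### A.2 Proof of Theorem 1

We work on an event of probability one on which Lemma 10 holds, and on which Lemma 9 holds for all the gauges of the list that satisfy H3.

(i) Fix a detector $(\ell,i)$. Since $(p_j)$ converges, there is $m_0$ such that $\|p_j-p_m\|\le2^{-i}/8$ for all $j,m\ge m_0$. Suppose that the detector raises an alarm at some stage $m\ge m_0$. Since $\mu_j\to0$, condition (1) holds for all large $j$, and the detector is eventually retired. Each detector therefore raises finitely many alarms.

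There are finitely many detectors at each level, so $i_j\to\infty$. Finally, $\|z_j-p_j\|\le2^{-i_j}$, and thus $z_j\to\theta_\star$.

(ii) Let H3($s^{(\ell)}$) hold. By Lemma 9, $\sup_j\delta_j/\sigma_{\ell,j}<\infty$. Hence, for all large $i$, condition (6) holds at every stage, and all the tests of $(\ell,i)$ are accurate.

A detector of level $i$ can be retired only at a stage $j>3i$. By Lemma 10, $\overline F(p_j)\le\frac3{128}\sqrt{\mu_j}$ for all large $j$. By Lemma 11, there is therefore $m_1\ge\ell$ such that the detectors $(\ell,i)$ with $i\ge m_1$ are always accurate and never retired.

Fix $m\ge m_1$. Since $i_j\to\infty$, Lemma 12 applies for all large $j$. Using $p_j\to\theta_\star$ and $\delta_j=O(\sigma_{\ell,j})$, we obtain
$$\limsup_j\overline F(z_j)/\sigma_{\ell,j}\le6\,(3/4)^m .$$
We let $m\to\infty$. Since $s^{(\ell)}$ is a gauge, $\sigma_{\ell,j}\asymp s_n^{(\ell)}$ for $2^{j+1}\le n<2^{j+2}$, and the claim follows. □

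### A.3 Proof of Proposition 3

Lemma 9 with $\epsilon_n=0$ gives
$$\delta_j\le2\cdot2^{-\beta j}. \tag{8}$$
By (6) and the choice of $K$, all the tests of the detectors $(1,i)$ are accurate.

When $\mu_j\le1$, inequality (5) and H4 give
$$\overline F(p_j)\le\mu_j/2+2^{16}\mu_j^{-2}2^{-\beta j}.$$
The right-hand side is $O(\mu_j)$ and depends only on $\beta$ and $\bar s$. Choose $j_0$ such that, for all $j\ge j_0$, we have $\mu_j\le1$ and this bound is at most $\frac3{128}\sqrt{\mu_j}$. By Lemma 11, no detector $(1,i)$ is ever retired.

If $i_j=0$, the output ball contains $\Theta$, and we use (7) with $v=\theta_\star$. Otherwise we use Lemma 12 with $\ell=m=1$. In both cases,
$$\overline F(z_j)\le6\sigma_{1,j}+2^{16}\delta_j\le7K2^{-\beta j}. \tag{9}$$
The result follows, since $n<2^{j+2}$ and $\beta\le2$. □

### A.4 Proof of Theorem 4

In the lower bounds, the oracle answers call $n$ with $\gamma_n(\vartheta_n)$, where $\gamma_n$ is a deterministic function. The law of $\theta_n$ depends only on $\gamma_1,\dots,\gamma_n$. We may thus choose $f$ after the answers, and the error is then $\eta_n=(\gamma_n-f')(\vartheta_n)$.

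Given integers $0=n_0<n_1<\cdots$, *window $k$* is the set $\{n_{k-1}+1,\dots,n_k\}$. The constructions for Theorems 4 to 6 satisfy

$$\sup_{\mathbb R}|\gamma_n-f'|\le2^{-k}n_k^{-b}\qquad\text{for all }k\ge1\text{ and all }n\text{ in window }k. \tag{10}$$

The perturbation is then in $\mathcal D(b)$, and Lemma 13 converts it into a perturbation in $\mathcal M(b)$.

For a closed interval $J\subset[0,1]$, set
$$\phi_J(\theta)=\int_0^{\operatorname{dist}(\theta,J)}\min(x,1)\,\mathrm dx .$$
This function is convex and non-negative, and it vanishes on $J$. Its derivative is 1-Lipschitz and bounded by $1$ in absolute value.

Let $J$ be the left or the right third of a closed interval $I\subset[0,1]$. We say that $\theta$ is *near* $J$ if $\operatorname{dist}(\theta,J)\le|I|/9$. We use two facts:

- if $\theta$ is not near $J$, then $\phi_J(\theta)\ge|I|^2/162$;
- a point near the left third and a point near the right third are at least $|I|/9$ apart.

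We now prove Theorem 4. Start from $f_0=0$ and $I_0=[0,1]$. At step $k$, choose $n_k>n_{k-1}$ so large that $c_k=2^{-k-1}n_k^{-b}$ satisfies
$$c_k|I_{k-1}|^2/162\ge k\rho_{n_k}.$$
In window $k$, answer with $\gamma_n=f'_{k-1}$. For one of the two outer thirds of $I_{k-1}$, the probability that $\theta_{n_k}$ is not near it is at least $1/2$. Call this third $I_k$, and set $f_k=f_{k-1}+c_k\phi_{I_k}$.

The limit $f=\sum_kc_k\phi_{I_k}$ defines a scalar problem. Its minimum is $0$, attained on $\bigcap_kI_k$. The error in window $k$ is at most $\sum_{l\ge k}c_l$, which gives (10).

For each $k$, we have $\overline F(\theta_{n_k})\ge k\rho_{n_k}$ with probability at least $1/2$. By the reverse Fatou lemma, this happens for infinitely many $k$ with probability at least $1/2$. Lemma 13 gives probability at least $1/3$ for $\mathcal M(b)$. □

### A.5 Proofs of Theorem 5 and Proposition 7

**Proof of Theorem 5(i).** Take $f=0$. In window $k$, answer with the constant $c_k=(-1)^k2^{-k}n_k^{-b}$, so that (10) holds.

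Up to time $n_k$, these answers can also be read as answers for the function $\theta\mapsto c_k\theta$, with errors bounded by $1$ and equal to zero after $M=n_{k-1}$. The minimizer of this function on $[0,1]$ is $e_k=0$ for even $k$, and $e_k=1$ for odd $k$. By (2), if $n_k\ge C_M$,
$$\mathbb E|\theta_{n_k}-e_k|\le C_M\,2^k\,n_k^{b-\beta}.$$
The constant $C_M$ does not depend on $n_k$. We can therefore choose $n_k$ so that the right-hand side is at most $2^{-k}$. Then $\theta_{n_k}-e_k\to0$ almost surely, and $(\theta_n)$ diverges almost surely. The statement for $\mathcal M(b)$ follows from Lemma 13. □

**Proof of Theorem 5(ii).** Use Algorithm 2 with $j_0=\infty$, $\bar s_n=n^{-\beta}$, and $s^{(\ell)}_n=Kn^{-\beta}$ for all $\ell$. No detector is retired. At every stage where (8) holds, all the tests are accurate, and (9) follows as in Section A.3. If $\eta_n=0$ for $n>M$, then (8) holds as soon as $2^j>M$. This proves the uniform rate.

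Now take a perturbation in $\mathcal D(\beta)$, or in $\mathcal M(b)$ with $b>\beta$. Then H3($\bar s$) holds. By Lemmas 9 and 10, almost surely, (8) holds for all large $j$ and $p_j\to\theta_\star$.

Fix a level $i$. Once $\|p_j-\theta_\star\|\le2^{-i}/4$, the inequality $\Phi(u)\le\Phi(\theta_\star)$ gives $\|u-p_j\|\le2^{-i}/4$ for each test of this level. An accurate test then raises no alarm. Hence $i_j\to\infty$ and $z_j\to\theta_\star$. □

**Proof of Proposition 7.** Suppose that such an algorithm exists. Take $f=0$, and answer $c_k=(-1)^k2^{-k}$ in window $k$.

If this answer were kept forever, the iterates would converge almost surely to $e_k$, because the errors relative to $\theta\mapsto c_k\theta$ would eventually vanish. We can thus choose $n_k$ such that $\mathbb P(|\theta_{n_k}-e_k|>1/4)\le2^{-k}$. By the Borel-Cantelli lemma the iterates diverge almost surely, although $\eta_n\to0$. □

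### A.6 Proof of Theorem 6

If $B$ is countable, apply Theorem 1 with $\bar s_n=1/\log(n+1)$ and a list containing $n^{-b}$ and $n^{-b}\log(n+1)$ for all $b\in B$. This gives (ii) and (iv). Clearly (ii) implies (iii).

Suppose now that $B$ is uncountable, and fix an algorithm. Every uncountable Borel set of reals contains an uncountable compact set (Kechris, 1995, Theorem 13.6). Let $B_0\subset B$ be such a set, and let $\bar b=\max B_0$. Set $f_0=0$ and $I_0=[0,1]$.

**Construction.** At step $k$, we are given $n_{k-1}$, $f_{k-1}$, $I_{k-1}$ and an uncountable compact set $B_{k-1}$. Choose $b^-<b^+$ strictly between two condensation points of $B_{k-1}$. Then
$$B^-=B_{k-1}\cap(0,b^-],\qquad B^+=B_{k-1}\cap[b^+,\infty)$$
are both compact and uncountable. Let $J_k$ be the left third of $I_{k-1}$ if $k$ is even, and its right third if $k$ is odd.

Choose $n_k>n_{k-1}$ so large that $c_k=2^{-k-1}n_k^{-b^-}/\omega_{n_k}$ satisfies
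$$\frac{c_k|I_{k-1}|^2}{162}\ge k\,\omega_{n_k}n_k^{-b^+}\qquad\text{and, if }k\ge2,\qquad c_k\le\frac{2^{-k-1}n_{k-1}^{-\bar b}}{\omega_{n_{k-1}}}. \tag{11}$$
This is possible because $0<b^-<b^+$ and $\omega_n=n^{o(1)}$. In window $k$, answer with $\gamma_n=f'_{k-1}+c_k\phi'_{J_k}$. This determines the law of $\theta_{n_k}$. We then decide whether the added term belongs to $f$.

- If $\theta_{n_k}$ is near $J_k$ with probability at least $2/3$, call step $k$ *spurious*. Set $(B_k,f_k,I_k)=(B^-,f_{k-1},I_{k-1})$.
- Otherwise, call step $k$ *genuine*. Set $(B_k,f_k,I_k)=(B^+,f_{k-1}+c_k\phi_{J_k},J_k)$.

Let $f=\lim_kf_k$. It defines a scalar problem with minimum $0$. By compactness, we can pick $b\in\bigcap_kB_k\subset B$.

**Size of the errors.** The error in window $k$ is at most $\sum_{l>k}c_l$, plus $c_k$ if step $k$ is spurious. By (11) and the monotonicity of $\omega$, the sum is at most $2^{-k-1}n_k^{-b}/\omega_{n_k}$. At a spurious step we have $b\le b^-$, so $c_k$ satisfies the same bound. Hence (10) holds, and $|\eta_n|\le n^{-b}/\omega_n$ for all $n$.

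**Case of infinitely many genuine steps.** At such a step, $b\ge b^+$ and $f\ge c_k\phi_{J_k}$. By (11), with probability at least $1/3$,
$$\overline F(\theta_{n_k})\ge k\,\omega_{n_k}n_k^{-b}.$$
With probability at least $1/3$ this happens infinitely often, and the rate in (iii) fails.

**Case of finitely many genuine steps.** Then $I_k$ equals a fixed interval $I$ for all large $k$, and $J_k$ alternates between its two outer thirds. For large $k$, the steps $k$ and $k+1$ are both spurious, so
$$\mathbb P\big(|\theta_{n_{k+1}}-\theta_{n_k}|\ge|I|/9\big)\ge1/3 .$$
With probability at least $1/3$ this happens infinitely often, and the iterates diverge.

In both cases the algorithm violates (iii). If $B\subset[1/2,2]$, the same construction with $\omega_n=\log(n+2)$, followed by Lemma 13, shows that it violates (iv) with probability at least $2/9$. □

### A.7 A technical lemma

**Lemma 13.** *Let $b\ge1/2$, and assume (10). There is a perturbation in $\mathcal M(b)$ for which all the answers equal $\gamma_n(\vartheta_n)$ on an event which has probability at least $2/3$ and is independent of the seed of the algorithm.*

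*Proof.* For $n$ in window $k$, let $Z_n$ be a Bernoulli variable with parameter $q_k=4^{-k}/n_k$. Take these variables independent of each other and of the seed. Set
$$\eta_n=(1-Z_n/q_k)\,(\gamma_n-f')(\vartheta_n).$$
This error is conditionally centered. By (10), its conditional variance is at most
$$4^{-k}n_k^{-2b}/q_k=n_k^{1-2b}\le n^{1-2b}.$$
When all the $Z_n$ vanish, the answers are $\gamma_n(\vartheta_n)$. This event has probability at least $1-\sum_kn_kq_k=2/3$. □
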